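# On worst-case approximation errors in stochastic programming with random recourse costs

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Linear stochastic programs with complete fixed recourse are considered whose data depend affinely on a random vector in the unit ball of $\mathbb R^s$. Lipschitz constants are normalized, and the recourse matrix is arbitrary. Suppose that an approximation of the distribution has optimal value error at most $\delta\le 1/2$ for all such programs with deterministic recourse costs. We prove that its error for random recourse costs is at most $Cs\,\delta\log(1/\delta)$. For every $s$ and all sufficiently small $\delta$, we construct a program and an approximation via conditional expectations which attain this bound up to an absolute factor.

## 1. Introduction

We study the optimal value

$$\varphi(\mu):=\min\Big\{\int_\Xi g(\xi,x)\,d\mu\ \Big|\ x\in X_0\Big\}\tag{1.1}$$

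of a stochastic program with complete fixed recourse. Here $X_0$ is compact, $\Xi\subseteq\mathbb R^s$ is closed and convex, and $\mu$ belongs to the set $\mathcal P(\Xi)$ of Borel probability measures on $\Xi$. The integrand is $g(\xi,x):=K_x(\xi,\xi)$, where

$$K_x(\xi,\zeta):=c(\xi)^Tx+\eta\big(a(\zeta),\,b(\xi)-A(\xi)x\big),\qquad \eta(a,v):=\min\{a^Ty\mid Wy=v,\ y\ge0\}.$$

The maps $a,b,c,A$ are affine, and $\eta(a(\zeta),v)$ is assumed finite for all $\zeta\in\Xi$ and all $v$. Each $K_x$ is a *saddle function*: it is convex in $\xi$ and concave in $\zeta$.

Let $B$ be the closed Euclidean unit ball. We call the program *normalized* if $\Xi\subseteq B$ and every $K_x$, $x\in X_0$, is 1-Lipschitz in each argument. For compact $\Xi$ this can always be arranged by rescaling.

Römisch [11] estimated $|\varphi(\mu)-\varphi(\nu)|$ by the power $(1-\frac1{2p})(1-\frac1p)$ of the Prokhorov distance $\rho(\mu,\nu)$, assuming moments of order $2p>2$. His main application is to *approximations via conditional expectations* $\mu_n$. These move the mass of each cell of an $n$-cell Borel partition to its conditional mean.

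The exponent was raised to $1-\frac1p$ in [12]. The standard estimate today is the Lipschitz estimate in a Fortet–Mourier metric [10], which on bounded sets is equivalent to the Kantorovich metric. All these results use only the local Lipschitz continuity of $g$. For $n$-point approximations of an absolutely continuous $\mu$, they cannot give a better order than $n^{-1/s}$.

If the recourse costs $a$ are deterministic, then $g(\cdot,x)$ is convex. The worst error over normalized programs of this kind is exactly

$$\kappa(\mu,\nu):=\sup\Big\{\Big|\int F\,d(\mu-\nu)\Big|\ \Big|\ F:\mathbb R^s\to\mathbb R\text{ convex and 1-Lipschitz}\Big\}$$

(see Lemma 7). This distance never exceeds the Kantorovich distance, and it can be as small as its square. For example, the entropy bound of [1] gives $E\kappa=O(n^{-2/s})$ for empirical measures on $B$ if $s\ge5$.

We ask how much of this improvement survives when, as in [11], the costs are random too. Let $\omega_s(\delta)$ be the supremum of $|\varphi(\mu)-\varphi(\nu)|$ over all normalized programs and all $\mu,\nu$ with $\kappa(\mu,\nu)\le\delta$. Our main result (Theorem 8) is

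$$c_0\,s\,\delta\log\frac1\delta\ \le\ \omega_s(\delta)\ \le\ C\,s\,\delta\log\frac1\delta ,\tag{1.2}$$

with absolute constants $c_0,C>0$. The upper bound holds for $\delta\le\frac12$. The lower bound holds below a threshold $\delta_s>0$ and is attained by conditional expectations. Sections 2 and 3 prove the corresponding estimates for expectation functionals, and Section 4 applies them to (1.1).

The saddle property is the basis of the barycentric bounds in [4]. For one fixed $W$, the function $\eta$ is a difference of convex functions [9], but that decomposition depends on the quadratic pieces of $\eta$. Diagonals of general saddle functions are called implicitly convex-concave. In [8] they are approximated within $\varepsilon$ by differences of convex functions with constants of order $1/\varepsilon$. Such approximations give only $\omega_s(\delta)=O(\sqrt\delta)$. Theorem 2 replaces $1/\varepsilon$ by $s\log(2/\varepsilon)$.

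## 2. Upper estimates for expectation functionals

Throughout, $C$ denotes absolute constants. For compact convex $\Xi\subseteq B$, let $\mathcal S(\Xi)$ consist of the functions $f(\xi)=K(\xi,\xi)$, where $K$ is a saddle function on $\Xi\times\Xi$ that is 1-Lipschitz in each argument.

We use the following case of [5, Theorem 15.11]. Let $U:\mathbb R^s\to\mathbb R^s$ be smooth with bounded derivatives, and let the symmetric part of $DU$ be uniformly positive definite. Then, for every constant right-hand side, the equation $\operatorname{div}U(\nabla\psi)=\text{const}$ has a solution $\psi\in C^2(B)$ vanishing on $\partial B$.

For gradient fields $U$, this is the equation obtained from Donaldson's J-equation in [13]. We combine it with a logarithmic Laplace transform, as used for the entropic barrier in [2].

**Lemma 1:**
Let $u:\mathbb R^s\to B$ be monotone and smooth with bounded derivatives, and let $0<\lambda\le1$. Then there is a smooth convex function $\Phi_\lambda$ with $|\nabla\Phi_\lambda|\le5120\,s$ such that, for $\xi\in B$ and $w\in\mathbb R^s$,

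$$\langle u(\xi+w)-u(\xi-w),w\rangle\ge\lambda\quad\Longrightarrow\quad w^TD^2\Phi_\lambda(\xi)\,w\ge\lambda .\tag{2.1}$$

**Proof:**
Put $U(y):=u(y)+y/(3s)$ and solve

$$\operatorname{div}U(\nabla\psi)=2(s+2)\ \text{ in }B,\qquad \psi=0\ \text{ on }\partial B .$$

Let a bar denote the mean over $B$. We multiply the equation by $(1-|y|^2)/2$, whose mean is $1/(s+2)$, and integrate by parts:

$$2=\overline{\langle U(\nabla\psi),y\rangle}\le1+\tfrac1{3s}\overline{\langle\nabla\psi,y\rangle}=1-\tfrac13\overline\psi .$$

Hence $\overline\psi\le-3$. Set $T:=\lambda/(20s)$ and

$$\Psi(\xi):=T\log\int_Be^{(\langle\xi,y\rangle-\psi(y))/T}dy,\qquad\Phi_\lambda:=5120\,s\,\Psi .$$

Given $\xi$, put $H(y):=\psi(y)-\langle\xi,y\rangle$, and let $Y$ have density proportional to $e^{-H/T}$ on $B$. Then

$$\nabla\Psi(\xi)=EY,\qquad w^TD^2\Psi(\xi)w=T^{-1}\operatorname{Var}\langle w,Y\rangle .$$

So $\Psi$ is convex and 1-Lipschitz. Now let $\xi\in B$ and $\operatorname{Var}\langle w,Y\rangle\le T^2/256$. It suffices to show that the premise of (2.1) fails.

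Define

$$\chi:=(1-e^{(H+1)/T})_+,\qquad V:=\begin{cases}\nabla\psi(Y)&\text{if }H(Y)<-1,\\ \xi&\text{otherwise.}\end{cases}$$

The function $\chi e^{-H/T}=(e^{-H/T}-e^{1/T})_+$ vanishes on $\partial B$. Integration by parts therefore gives, for every Lipschitz vector field $Q$,

$$E\langle Q(Y),V-\xi\rangle=T\,E[\chi(Y)\operatorname{div}Q(Y)] .\tag{2.2}$$

Taking $Q$ constant, and then $Q=U(\nabla\psi)$, we obtain

$$EV=\xi,\qquad\Theta:=E\langle U(V),V-\xi\rangle\le6sT .$$

By Jensen's inequality and $\overline H=\overline\psi\le-3$,

$$E[1-\chi(Y)]\le e^{1/T}\big/\,\overline{e^{-H/T}}\le e^{-2/T}\le\tfrac14 .$$

Let $k(y)$ be $4\langle w,y-EY\rangle/T$ truncated to $[-\frac12,\frac12]$. By Chebyshev's inequality, $|k(Y)|<\frac12$ with probability at least $\frac34$. Hence

$$r:=E[\chi(Y)1_{\{|k(Y)|<1/2\}}]\ge\tfrac12 .$$

Applying (2.2) to $k$ times a constant vector gives $E[k(Y)(V-\xi)]=4rw$. Thus $h:=(k(Y)-Ek(Y))/(2r)$ satisfies

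$$|h|\le1,\qquad Eh=0,\qquad E[hV]=2w .$$

Since $U$ is monotone,

$$E\big[(1\pm h)\langle U(V)-U(\xi\pm w),\,V-\xi\mp w\rangle\big]\ge0 .$$

Here $E[(1\pm h)(V-\xi\mp w)]=\pm w$. Adding the two inequalities, we find

$$\langle U(\xi+w)-U(\xi-w),w\rangle\le2\Theta-2E[h\langle U(V),w\rangle].$$

With an independent copy $(h',V')$ of $(h,V)$, monotonicity also gives

$$-4E[h\langle U(V),w\rangle]=E[hh'\langle U(V)-U(V'),V-V'\rangle]\le E\langle U(V)-U(V'),V-V'\rangle=2\Theta .$$

Consequently $\langle u(\xi+w)-u(\xi-w),w\rangle\le3\Theta\le18sT<\lambda$. □

**Theorem 2:**
Let $f\in\mathcal S(\Xi)$ and $0<\varepsilon\le1$. Then there are convex functions $F_1,F_2$ on $\mathbb R^s$, with Lipschitz constants at most $Cs\log(2/\varepsilon)$, such that $|f-(F_1-F_2)|\le\varepsilon$ on $\Xi$.

**Proof:**
The formula

$$\min_{\xi'\in\Xi}\max_{\zeta'\in\Xi}\big[K(\xi',\zeta')+|\xi-\xi'|-|\zeta-\zeta'|\big]$$

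extends $K$ to $\mathbb R^s\times\mathbb R^s$ with the same Lipschitz constants. The extension is convex in $\xi$ and, by the minimax theorem, concave in $\zeta$. At the cost of an error $\varepsilon/2$, we replace it by a mollification, which we again call $K$, with diagonal $f$.

Put $\alpha(\xi):=\nabla_1K(\xi,\xi)$ and $\beta(\xi):=\nabla_2K(\xi,\xi)$. From

$$f(\xi)+\langle\alpha(\xi),\zeta-\xi\rangle\le K(\zeta,\xi)\le f(\zeta)+\langle\beta(\zeta),\xi-\zeta\rangle$$

we get

$$f(\zeta)-f(\xi)\ge\langle\alpha(\xi)+\beta(\zeta),\zeta-\xi\rangle .\tag{2.3}$$

We have $\nabla f=\alpha+\beta$, and we set $u:=(\alpha-\beta)/2$. Using (2.3) also with $\xi$ and $\zeta$ interchanged gives

$$\big|f(\zeta)-f(\xi)-\tfrac12\langle\nabla f(\xi)+\nabla f(\zeta),\zeta-\xi\rangle\big|\le\langle u(\zeta)-u(\xi),\zeta-\xi\rangle .\tag{2.4}$$

In particular, $u$ is monotone, and Lemma 1 applies to it.

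Fix $\xi$ and $\xi+v$ in $B$. For $t\ge0$ put

$$R(t):=f(\xi+tv)-f(\xi)-t\langle\nabla f(\xi),v\rangle,\qquad m(t):=t\langle u(\xi+tv)-u(\xi),v\rangle .$$

The function $m$ is nondecreasing, and $0\le m(t)\le2t|v|$. By (2.4), $|2R-tR'|\le2m$, that is, $|(R/t^2)'|\le2m/t^3$. Also $R(t)/t^2\to0$ as $t\to\infty$.

Let $\tau(\lambda):=\inf\{t\ge1\mid m(t)\ge\lambda\}$, with $\inf\emptyset=\infty$. This function is nondecreasing, and $\tau(\lambda)^{-2}\le\min\{1,4|v|^2/\lambda^2\}$. With $J:=\lceil\log_2(2/\varepsilon)\rceil$, it follows that

$$|R(1)|\le2\int_1^\infty\frac{m(t)}{t^3}\,dt=\int_0^\infty\frac{d\lambda}{\tau(\lambda)^2}\le\frac\varepsilon2+\sum_{j=1}^J\frac{2^{-j}}{\tau(2^{-j})^2}+4|v|^2 .\tag{2.5}$$

Suppose that $\lambda\le1$ and $\tau=\tau(\lambda)<\infty$. For $0\le r\le1$, the interval $[r-\tau,r+\tau]$ contains $[0,\tau]$. So the premise of (2.1) holds at $\xi+rv$ with $w=\tau v$. Taylor's formula yields

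$$\Phi_\lambda(\xi+v)-\Phi_\lambda(\xi)-\langle\nabla\Phi_\lambda(\xi),v\rangle\ge\frac{\lambda}{2\tau(\lambda)^2}.\tag{2.6}$$

By convexity, this also holds if $\tau(\lambda)=\infty$.

Set $F:=4|\cdot|^2+2\sum_{j=1}^J\Phi_{2^{-j}}$. By (2.5) and (2.6), every tangent plane of $f+F$ at a point of $B$ lies below $f+F+\varepsilon/2$ on $B$. Let $F_1$ be the supremum of these planes, and let $F_2$ be the corresponding supremum for $F$. Both are convex and $CsJ$-Lipschitz. On $B$ we have $F_2=F$ and $0\le F_1-F_2-f\le\varepsilon/2$. □

**Corollary 3:**
Let $f\in\mathcal S(\Xi)$ and $\mu,\nu\in\mathcal P(\Xi)$. If $\kappa(\mu,\nu)\le\delta$ and $0<\delta\le\frac12$, then $|\int f\,d(\mu-\nu)|\le Cs\,\delta\log(1/\delta)$.

**Proof:**
Take $\varepsilon=\delta$ in Theorem 2. □

**Corollary 4:**
Let $\Xi$ be closed and convex with $0\in\Xi$. Let $f$ be the diagonal of a saddle function which, for every $r\ge1$, is $r$-Lipschitz in each argument on $(\Xi\cap rB)^2$. Suppose that $p>1$ and that the absolute moments of order $2p$ of $\mu,\nu\in\mathcal P(\Xi)$ are at most $M$. Then

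$$\Big|\int f\,d(\mu-\nu)\Big|\le C_{p,M}\,s\,\kappa(\mu,\nu)^{\frac{2p-2}{2p-1}} .$$

**Proof:**
Assume $f(0)=0$. Choose a smooth dyadic partition of unity $\chi_r\ge0$, $r=2,4,8,\dots$, with $|\nabla\chi_r|\le C/r$ and $\|D^2\chi_r\|\le C/r^2$. Here $\chi_r$ is supported in $rB$, and for $r>2$ it vanishes on $\frac r4B$. Thus $\int\chi_r\,d(\mu+\nu)\le C_{p,M}r^{-2p}$.

Apply Theorem 2 to $r^{-2}f(r\,\cdot)$. This gives convex functions $F_i$ with $F_i(0)=0$ and Lipschitz constant $\Lambda=Csr\log(2/\varepsilon)$, such that $|f-F_1+F_2|\le2\varepsilon r^2$ on $\Xi\cap rB$.

The distributional Hessian of $\chi_rF_i$ is at least $-(C\Lambda/r)1_{rB}\,I$. So $\chi_rF_i$ becomes convex on adding $C\Lambda(r^2+|\xi|^2)^{1/2}$. It is therefore a difference of convex $C\Lambda$-Lipschitz functions. For $\delta>\kappa(\mu,\nu)$ we obtain

$$\Big|\int\chi_rf\,d(\mu-\nu)\Big|\le Csr\delta\log(2/\varepsilon)+C_{p,M}\,\varepsilon r^{2-2p}.$$

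Put $R:=\delta^{-1/(2p-1)}$. For $r\le R$ take $\varepsilon=(r/R)^{2p-1}$. For $r>R$ use only $|f|\le2r^2$ on $\Xi\cap rB$. The sum over $r$ is at most

$$C_{p,M}\Big(s\delta\sum_{r\le R}r\big(1+\log\tfrac Rr\big)+\sum_{r>R}r^{2-2p}\Big)\le C_{p,M}\,sR^{2-2p}.$$

Now let $\delta$ decrease to $\kappa(\mu,\nu)$. □

## 3. A lower estimate

We call a function $f$ on a subset of $B$ *admissible* if (2.3) holds on that subset for some maps $\alpha,\beta$ with values in $B$. This is the diagonal case of the interpolation condition for saddle functions (cf. [7]). We first construct a function of one variable which will supply the logarithm.

In the middle-thirds construction on $[0,1]$, let $G_k$ be the union of the $2^{k-1}$ open gaps removed at step $k$. Thus $|G_k|=\frac12(\frac23)^k$. The $2^k$ closed intervals remaining after step $k$ are called *basic intervals of level $k$*.

**Lemma 5:**
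For every even $N\ge2$ there is a 1-periodic function $f_N$ with Lipschitz derivative such that $|f_N'|\le1$ and

$$f_N''=\sum_{k=1}^N(-1)^k\,\frac{1_{G_k}}{|G_k|}\quad\text{a.e. on }[0,1].$$

Moreover, there are functions $\alpha_N,\beta_N:\mathbb R\to[-21,21]$ such that, for all real $t,t'$,

$$f_N(t')-f_N(t)\ge(\alpha_N(t)+\beta_N(t'))(t'-t)-20(t'-t)^2 .\tag{3.1}$$

**Proof:**
Let $\gamma$ be the Cantor function, and let $\gamma_k$ be the distribution function of the uniform distribution on $G_k$. They agree outside the basic intervals of level $k-1$, and at the endpoints and midpoints of these intervals. Hence $|\gamma_k-\gamma|\le2^{-k}$. Put

$$h:=\sum_{k=1}^N(-1)^k\gamma_k=\sum_{k=1}^N(-1)^k(\gamma_k-\gamma).$$

Then $|h|\le1$ and $h(0)=h(1)=0$, and $\int_0^1h=0$ by symmetry. Extend $h$ periodically and let $f_N$ be a primitive. Extend $\gamma$ by $\gamma(t+1)=\gamma(t)+1$.

On a basic interval of level $l$, the $\gamma_k$ with $k\le l$ are constant. The sum of the remaining terms $(-1)^k\gamma_k$ is within $2^{-l}$ of one of $0,\gamma,-\gamma$. So the oscillation of $h$ on this interval is at most $3\cdot2^{-l}$.

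Let $e$ be an endpoint of a basic interval $I$ of level $k$. Let $\ell$ be affine with $\ell(e)=h(e)$ and $|\ell'|\le2(\frac32)^k$. Then

$$|h(r)-\ell(r)|\le10\,|\gamma(r)-\gamma(e)|\qquad(r\in I).\tag{3.2}$$

Indeed, if $3^{-l-1}<|r-e|\le3^{-l}$ with $l\ge k$, the left side is at most $5\cdot2^{-l}$, while $|\gamma(r)-\gamma(e)|\ge2^{-l-1}$.

We claim that on every interval $[t,t']$ with $t<t'$, the function $h$ is within $10(\gamma(t')-\gamma(t))$ of an affine function $\ell$.

If the interval contains an integer $e$, take $\ell=0$. Use (3.2) with $k=0$ for $|r-e|\le1$, and $|h|\le1$ for $|r-e|>1$.

Otherwise we may assume $[t,t']\subset[0,1]$. Take a gap $G\subseteq G_k$ meeting $[t,t']$, with $k$ minimal. Then $[t,t']$ is covered by $G$ and its two adjacent basic intervals of level $k$. Let $\ell$ agree with $h$ on $G$, and apply (3.2) at the endpoints of $G$. This proves the claim.

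The trapezoidal rule is exact for $\ell$. Hence, for all $t,t'$,

$$\big|f_N(t')-f_N(t)-\tfrac12(h(t)+h(t'))(t'-t)\big|\le20(\gamma(t')-\gamma(t))(t'-t).$$

This gives (3.1) with

$$\alpha_N(t):=\tfrac12h(t)+20(\gamma(t)-t),\qquad \beta_N(t):=\tfrac12h(t)-20(\gamma(t)-t).\qquad\square$$

To gain the factor $s$ as well, we compose $f_N$ with a function whose coordinates oscillate on different scales. This is a smooth relative of the laminates used in counterexamples to Korn's inequality in $L^1$ [3].

**Theorem 6:**
There are an absolute constant $c_0>0$ and numbers $\delta_s>0$ with the following property. For $s\ge1$ and $0<\delta\le\delta_s$, there exist an admissible $f$ on $B$, a finitely supported $\mu\in\mathcal P(B)$, and an approximation $\mu_n$ of $\mu$ via conditional expectations, such that

$$\kappa(\mu,\mu_n)\le\delta,\qquad\int f\,d(\mu-\mu_n)\ge c_0\,s\,\delta\log\frac1\delta .$$

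**Proof:**
*Step 1: the inner function.* Fix a smooth probability density $q$ supported in $\frac12B$ with $\int|\nabla q|\le3s$. A mollification of the uniform density on $\frac13B$ will do. For $0<\varepsilon\le1$ put

$$\varepsilon_k:=3^{-k}\varepsilon,\qquad\vartheta_k:=\varepsilon_k\sin(\xi_k/\varepsilon_k),\qquad\vartheta:=\sum_{k=1}^s\vartheta_k,\qquad\sigma:=\nabla\vartheta .$$

Thus $\sigma_k=\cos(\xi_k/\varepsilon_k)$, and

$$|\vartheta_j''|\sum_{k>j}|\vartheta_k|\le\tfrac12,\qquad|\vartheta_k|\sum_{j<k}|\vartheta_j''|\le\tfrac12 .\tag{3.3}$$

Define a vector field $u$ by $u_j:=2\xi_j+2\sigma_j\sum_{k>j}\vartheta_k$. Then $|u|\le3$ on $B$. By (3.3),

$$\langle Du\,v,v\rangle\ge\sum_jv_j^2+2\sum_{j<k}\sigma_j\sigma_kv_jv_k\ge\langle\sigma,v\rangle^2 .$$

Integrating along a segment and using the Cauchy–Schwarz inequality, we get

$$\langle u(\zeta)-u(\xi),\zeta-\xi\rangle\ge(\vartheta(\zeta)-\vartheta(\xi))^2 .\tag{3.4}$$

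With the unit vectors $e_k$, consider next the divergence-free fields

$$M^k:=2e_k+2\sum_{j<k}\big(\sigma_j\sigma_k\,e_j-\vartheta_j''\vartheta_k\,e_k\big).$$

Let $F$ be smooth, convex and 1-Lipschitz. By (3.3) and $\partial_k^2F\ge0$, we have $\sigma^TD^2F\sigma\le\sum_k\langle M^k,\nabla\partial_kF\rangle$. Hence

$$\int q\,\sigma^TD^2F\,\sigma\le-\sum_k\int\langle M^k,\nabla q\rangle\,\partial_kF .$$

Each $M^k$ is a fixed bounded periodic function of $\xi/\varepsilon$ with mean $2e_k$. As $\varepsilon\to0$, the right side therefore tends to $-2\int\langle\nabla q,\nabla F\rangle\le6s$. The convergence is uniform in $F$, because the gradients of convex 1-Lipschitz functions form a relatively compact subset of $L^1(B;\mathbb R^s)$.

Also $\int q|\sigma|^2\to s/2$, while $|\sigma|^2\le s$. So we can fix $\varepsilon$, depending only on $s$, such that for all these $F$

$$\int q\,\sigma^TD^2F\,\sigma\le7s,\qquad\text{and}\qquad\int_Oq>\tfrac14,\quad O:=\{|\sigma|^2>s/4\}.\tag{3.5}$$

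*Step 2: the integrand.* Choose a continuous function $q_0$ with compact support in $O$, with $0\le q_0\le q$ and $\int q_0>\frac14$. Since $\nabla\vartheta\ne0$ on $O$, the image of $q_0\,d\xi$ under $\vartheta$ has a continuous, compactly supported density $q_1$.

The image of $q_0\,d\xi$ under $\vartheta/\tau \bmod 1$ has density $r\mapsto\tau\sum_{i\in\mathbb Z}q_1(\tau(i+r))$. These Riemann sums tend uniformly to $\int q_0$ as $\tau\to0$. Fix $\tau>0$, depending only on $s$, such that this density is at least $\frac14$ and

$$\tau\sqrt s\le1,\qquad\tau\sup\|D^2\vartheta\|\le1 .$$

For even $N$ put $\tilde f:=\tau^2f_N(\vartheta/\tau)$. The number $\tau(\vartheta(\zeta)-\vartheta(\xi))$ differs by at most $\frac12|\zeta-\xi|^2$ from both $\tau\langle\sigma(\xi),\zeta-\xi\rangle$ and $\tau\langle\sigma(\zeta),\zeta-\xi\rangle$. Hence (3.1) and (3.4) show that $\tilde f$ satisfies (2.3) with

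$$\alpha:=\tau\alpha_N(\vartheta/\tau)\,\sigma+20u+21\xi,\qquad\beta:=\tau\beta_N(\vartheta/\tau)\,\sigma-20u-21\xi .$$

Both maps have norm at most $102$ on $B$. So $f:=\tilde f/102$ is admissible for every even $N$.

*Step 3: second differences.* Put $t:=(\delta/(5s))^{1/2}$, and let $N$ be the largest even integer with $4^{-N}\ge t$. From now on, $\delta$ is sufficiently small in terms of $s$. In particular, $N\ge\frac14\log(1/\delta)$. Write

$$\Delta F(\xi):=F(\xi+t\sigma(\xi))+F(\xi-t\sigma(\xi))-2F(\xi).$$

If $F$ is smooth near the segment in question, then

$$\Delta F(\xi)=\int_{-t}^t(t-|r|)\,\sigma(\xi)^TD^2F(\xi+r\sigma(\xi))\,\sigma(\xi)\,dr .$$

Let $F$ be smooth, convex and 1-Lipschitz. For small $|r|$, the map $\xi\mapsto\xi+r\sigma(\xi)$ is a diffeomorphism. Changing variables gives

$$\int q\,\sigma^TD^2F(\xi+r\sigma)\,\sigma\,d\xi=\int_B\operatorname{tr}(Q_rD^2F),$$

where the matrix fields $Q_r$ do not depend on $F$ and tend uniformly to $q\sigma\sigma^T$ as $r\to0$. By the divergence theorem, $\int_B\operatorname{tr}D^2F$ is at most the surface area of $B$. Hence (3.5) yields

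$$\int q\,\Delta F\le8st^2\tag{3.6}$$

for small $t$, uniformly in $F$. By mollification, (3.6) holds for all convex 1-Lipschitz $F$.

For $k=2,4,\dots,N$, let $S_k$ be the set of $\xi\in O$ for which $\vartheta(\xi)/\tau\bmod1$ lies in the middle third of a component of $G_k$. These sets are disjoint, and $\int_{S_k}q\ge|G_k|/12$.

Let $\xi\in S_k$ and $|r|\le t$. Between $\xi$ and $\xi':=\xi+r\sigma(\xi)$, the function $\vartheta/\tau$ changes by at most $s4^{-N}/\tau<3^{-N-1}$. So it stays in the same gap. Also $\langle\sigma(\xi'),\sigma(\xi)\rangle\ge s/5$, since $\sigma$ is Lipschitz. From

$$D^2\tilde f=f_N''(\vartheta/\tau)\,\sigma\sigma^T+\tau f_N'(\vartheta/\tau)\,D^2\vartheta$$

we conclude that

$$\Delta\tilde f(\xi)\ge t^2\Big(\frac{s^2}{25|G_k|}-s\Big).$$

With $S:=\bigcup_kS_k$, this gives

$$\int_Sq\,\Delta\tilde f\ge t^2\Big(\frac{Ns^2}{600}-s\Big)\ge\frac{Ns^2t^2}{1200}.\tag{3.7}$$

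*Step 4: the measures.* Let $\xi$ have density $q$, and put $v:=t1_S(\xi)\sigma(\xi)$. Let $\nu'$ be the law of $\xi$, and let $\mu'$ be the law of $\xi\pm v$ with an independent fair sign. Both are supported in $\frac34B$, and

$$\int F\,d(\mu'-\nu')=\tfrac12\int_Sq\,\Delta F .$$

Since $\Delta F\ge0$ for convex $F$, (3.6) and (3.7) give

$$\kappa(\mu',\nu')\le\tfrac45\delta,\qquad\int\tilde f\,d(\mu'-\nu')\ge\frac{Ns\delta}{12000}.$$

Approximate the law of $(\xi,v)$ weakly by laws with finitely many atoms $(\xi^l,v^l)$, $l=1,\dots,n$. After a small perturbation, the $2n$ points $\xi^l\pm v^l$ are distinct and lie in $B$. Let $\mu$ and $\mu_n$ be the corresponding laws of $\xi\pm v$ and $\xi$.

Then $\mu_n$ is the approximation of $\mu$ via conditional expectations for any partition whose $l$-th cell contains $\xi^l\pm v^l$. The measures $\mu,\mu_n$ can be taken arbitrarily close to $\mu',\nu'$ in the Kantorovich metric. Since this metric dominates $\kappa$ and $f$ is Lipschitz, the assertion follows. □

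## 4. Consequences for stochastic programs with complete fixed recourse

We first realize admissible functions by linear programs.

**Lemma 7:**
Let $f$ be admissible on $\{\xi^1,\dots,\xi^k\}\subset B$. Then there is a normalized program with $\Xi=B$, $X_0=\{0\}$ and a recourse matrix with $s+1$ rows, such that $g(\xi^i,0)=f(\xi^i)$ for all $i$. If $\beta=0$, its recourse costs are deterministic.

**Proof:**
Let $P$ be the convex hull of the points $\alpha(\xi^i)$. Put $a_i(\zeta):=f(\xi^i)+\langle\beta(\xi^i),\zeta-\xi^i\rangle$ and

$$K(\xi,\zeta):=\max_{\pi\in P}\min_i\big[a_i(\zeta)+\langle\pi,\xi-\xi^i\rangle\big].$$

This function is 1-Lipschitz in each argument. The choice $i=j$ shows that $K(\xi^j,\xi^j)\le f(\xi^j)$. The choice $\pi=\alpha(\xi^j)$ and (2.3) give the reverse inequality.

For a sufficiently large constant $\Gamma$ and all $\zeta\in B$,

$$K(\xi,\zeta)=\max\{\langle\pi,\xi\rangle+\pi_0\mid\pi\in P,\ \pi_0\ge-\Gamma,\ \langle\pi,\xi^i\rangle+\pi_0\le a_i(\zeta)\text{ for all }i\}.$$

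The constraints have the form $W^T(\pi,\pi_0)\le a(\zeta)$, with $W$ fixed and $a$ affine. They define a nonempty bounded polyhedron. By linear programming duality, the recourse is complete and $K(\xi,\zeta)=\eta(a(\zeta),(\xi,1))$. □

Admissible functions and these integrands are 2-Lipschitz. By using fine nets, every admissible function is therefore a uniform limit of normalized integrands. A convex 1-Lipschitz function is admissible with $\beta=0$, which justifies the description of $\kappa$ in Section 1.

**Theorem 8:**

(a) For all $s\ge1$ and $0<\delta\le\frac12$, we have $\omega_s(\delta)\le Cs\,\delta\log(1/\delta)$.

(b) For all $s\ge1$ and $0<\delta\le\delta_s$, there are a normalized program, a measure $\mu$, and an approximation $\mu_n$ via conditional expectations such that

$$\kappa(\mu,\mu_n)\le\delta,\qquad\varphi(\mu)-\varphi(\mu_n)\ge c_0\,s\,\delta\log\frac1\delta .$$

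(c) Let $\Xi\ni0$ be possibly unbounded. Suppose that for all $r\ge1$ and $x\in X_0$, the function $K_x$ is $Lr$-Lipschitz in each argument on $(\Xi\cap rB)^2$. If $p>1$ and the absolute moments of order $2p$ of $\mu,\nu$ are at most $M$, then

$$|\varphi(\mu)-\varphi(\nu)|\le C_{p,M}\,sL\,\kappa(\mu,\nu)^{\frac{2p-2}{2p-1}}\le C'_{p,M}\,sL\,\rho(\mu,\nu)^{1-\frac1p}.$$

With constants of this form, neither exponent can be increased, even for conditional expectations.

**Proof:**
We have

$$|\varphi(\mu)-\varphi(\nu)|\le\sup_{x\in X_0}\Big|\int g(\xi,x)\,d(\mu-\nu)\Big| .$$

So (a) and the first estimate in (c) follow from Corollaries 3 and 4. For (b), apply Lemma 7 to the function of Theorem 6 on the supports of $\mu$ and $\mu_n$.

For the second estimate in (c), we argue as in [11]. Strassen's theorem provides a coupling $(\xi,\xi')$ of $\mu$ and $\nu$ for which $|\xi-\xi'|>\rho$ has probability at most $\rho$. By Hölder's inequality,

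$$\kappa\le E|\xi-\xi'|\le\rho+2M^{\frac1{2p}}\rho^{1-\frac1{2p}} .$$

For sharpness, take $\Xi=\mathbb R$, $X_0=\{0\}$, $W=(1,-1)$, $a(\zeta)=(\zeta,-\zeta)$ and $b(\xi)=\xi$. Then $K_0(\xi,\zeta)=\xi\zeta$. For $R\ge1$, let $\mu$ have mass $\frac12R^{-2p}$ at each of $\pm R$, and the rest at $0$. Its one-cell approximation is the point mass at $0$. The error is $R^{2-2p}$, while $\kappa=R^{1-2p}$ and $\rho\le R^{-2p}$. Let $R\to\infty$. □

By the Lipschitz estimate in [11, Section 3], every program (1.1) satisfies the Lipschitz hypothesis of (c) for some $L$. Thus (c) sharpens Theorem 5 of [11] and recovers the exponent of [12].

The logarithm in (b) occurs already for the uniform distribution and nested partitions into intervals.

**Corollary 9:**
Let $\mu$ be uniform on $\Xi=[0,1]$. There is a nested sequence of partitions into $n\to\infty$ intervals for which the supremum of $|\varphi(\mu)-\varphi(\mu_n)|$ over all normalized programs has the exact order $n^{-2}\log n$. Over normalized programs with deterministic recourse costs, it is $O(n^{-2})$.

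**Proof:**
For $N=2,4,\dots$, divide $G_2\cup G_4\cup\dots\cup G_N$ into triadic intervals of length $3^{-N}$. Divide the rest of $[0,1]$ into triadic intervals of length $3^{-N-1}$. These partitions are nested, and $3^N\le n\le3^{N+1}$.

For convex $F$, a cell of length $l$ contributes to $\int F\,d(\mu-\mu_n)$ between $0$ and $l^2/8$ times the increase of $F'$ in that cell. Hence $\kappa(\mu,\mu_n)\le9^{-N}/4$. Together with Theorem 8(a), this gives both upper bounds.

By (3.1), $f_N/41$ is admissible on $[0,1]$. On each cell $f_N''$ is constant, so a cell of length $l$ contributes $f_N''l^3/24$. Therefore

$$\int f_N\,d(\mu-\mu_n)=\frac N2\cdot\frac{9^{-N}-9^{-N-1}}{24}=\frac{N\,9^{-N}}{54}.$$

It remains to apply Lemma 7 on a sufficiently fine net. □

**Remark 10:**
Some restriction $\delta\le\delta_s$ is necessary in Theorem 8(b), because $\omega_s(\delta)\le4\sqrt\delta$ in every dimension. Indeed, for $f\in\mathcal S(\Xi)$, the Moreau envelope

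$$f_\theta(\xi):=\min_{\zeta\in\Xi}\Big[f(\zeta)+\frac{|\xi-\zeta|^2}{2\theta}\Big]$$

satisfies $0\le f-f_\theta\le2\theta$ on $\Xi$. On $B$ it is a difference of convex $\theta^{-1}$-Lipschitz functions (cf. [8]). Taking $\theta=\sqrt\delta$ gives the bound. We have not determined the best order of $\delta_s$.

The lower bounds in Theorem 8(b) and Corollary 9 concern the class of normalized programs: the recourse matrix changes with $\delta$, respectively $n$. They show that no estimate in terms of $\kappa$, $s$ and the Lipschitz constants alone can improve the order in (1.2) as $\delta\to0$.
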